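\documentclass[11pt]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\GN}{\mathsf{N}}
\newcommand{\sfG}{\mathsf{G}}
\newcommand{\dG}{\mathsf{d}_{\mathsf{G}}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcO}{\mathcal{O}}
\newcommand{\msU}{\mathscr{U}}
\newcommand{\msN}{\mathscr{N}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\Tl}{\underline{T}}
\newcommand{\Tu}{\overline{T}}
\newcommand{\deff}{d_{\rm eff}}
\newcommand{\poly}{\operatorname{poly}}
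\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Localized Diffusion Models via Picard Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models need far fewer samples when the target distribution has sparse conditional dependencies.
Gottwald, Liu, Marzouk, Reich and Tong proved this for strongly log-concave graphical models.
If each component of the score is learned from a neighborhood of radius $r$, then the statistical rate involves only the dimension of that neighborhood, and the error caused by localization is exponentially small in $r$.
We give a short proof of their theorem.
The main step is to construct a local approximation of the score directly.
Picard iteration for the Langevin dynamics of the denoising posterior moves information along one edge per step, and contracts by the factor $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number.
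Stopping after $r+1$ steps bounds the localization error, with no Stein equation, correlation decay estimate or Poincar\'e inequality.
The statistical error is controlled by one exponential moment.
The resulting bound has a better decay rate and holds without any growth condition on the graph.
\end{abstract}

\section{Introduction}

Diffusion models \cite{ho,song} generate samples by reversing a noising process, whose score function is learned from data.
For a general smooth distribution on $\R^D$, the amount of data required is exponential in $D$ \cite{oko}.
Many spatial and temporal models, however, have \emph{locality structure}: each variable interacts directly only with its neighbors in a sparse graph.

The \emph{localized diffusion model} of Gottwald, Liu, Marzouk, Reich and Tong \cite{ldm} uses this structure by learning the $j$-th component of the score from the variables within graph distance $r$ of $j$.
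Their main theorem \cite[Theorem 3.4]{ldm} concerns a smooth, strongly log-concave target $p_0$ on a graph with $b$ vertices, whose balls of radius $r$ contain at most $1+Sr^\nu$ vertices.
It states that, given $N$ samples and $\tau\in(0,1)$, the output law $\widehat q$ of the sampler satisfies, with probability at least $1-\ee^{-\tau}$,
\begin{equation}
\label{eq:source}
\begin{aligned}
\KL(p_{\Tl}\|\widehat q)\le{}& \ee^{-2\Tu}\KL(p_0\|\GN(0,I))+CD(r+1)^\nu\ee^{-c(r+1)}\\
&+C_1bN^{-2\gamma/(\deff+2\gamma)}(\log N)^{C_2}+(\tau+\log b)\,bN^{-1}(\log N)^{C_2}.
\end{aligned}
\end{equation}
Here $[\Tl,\Tu]$ is the range of noising times, $\deff$ is the largest dimension of a ball of radius $r$, $\gamma$ is a smoothness index, and $C,c,C_1,C_2$ do not depend on $D$.

The difficulty is the second term, because noising destroys exact locality.
In \cite{ldm}, the Hessian of $\log p_t$ is written as a posterior covariance.
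This covariance is bounded through a marginal Stein equation, whose solution is estimated by differentiating a Langevin flow and applying a propagation lemma from \cite{stein}.
A conditional Poincar\'e inequality, a summation over the spheres of the graph and an integral lemma then turn the Hessian bound into an $L^2$ bound.
The last two terms of \eqref{eq:source} are obtained from Bousquet's inequality, an entropy integral and a peeling argument.

We take a more direct route.
The localization error is the $L^2$ distance from the score to the space of local functions, so it suffices to exhibit one good local function.
The score is an affine function of a posterior mean, and the posterior is the equilibrium of a Langevin equation.
After a multiple of the identity is split off the drift, Picard iteration for this equation contracts uniformly in time, and each step looks one edge further.
The mean of the $(r+1)$-th iterate is the required function.
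The estimate is made for the whole vector at once, so no vertices are counted and the graph can be arbitrary.
For the statistical error, the assumptions of \cite{ldm} already provide nets in the supremum norm, and one such net is enough.

This yields Theorem~\ref{thm:main}, which implies \eqref{eq:source}.
It holds for every graph and every $\tau>0$, has no $\log b$ term, and replaces the second term by
\[
\frac{(\kappa+1)D}{4(2r+1)}\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2(r+1)},
\]
where $\kappa$ is the condition number of $p_0$.

Section~\ref{sec:loc} sets up the problem and bounds the localization error.
Section~\ref{sec:ldm} treats the learned score and states the main theorem.
The proofs are in Appendices~\ref{app:loc} and~\ref{app:ldm}.
Appendix~\ref{app:rem}, which the main theorem does not use, recovers the pointwise and componentwise estimates of \cite{ldm} from the same contraction.

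\subsection{Related work}

\subsubsection{Error analysis of diffusion models}

The reduction of the sampling error to the score error by Girsanov's theorem is standard \cite{chen}, and we use it as \cite{ldm} does.
Oracle inequalities for denoising score matching based on Bernstein's inequality and covering numbers appear in \cite{oko,yakovlev,stephanovitch}, and the method goes back at least to \cite{barron}.
Our statistical step is a self-contained version of this argument, and we claim no novelty for it.

Local approximation of scores has been studied under other hypotheses.
\cite{hu,liu} control local denoising by the conditional mutual information of the noised distribution.
\cite{kang} gives an exponentially decaying locality error for Gaussian Markov random fields.
Closest in spirit to our argument is \cite{mei}, which approximates the score of Ising-type models by unrolling an iterative denoising algorithm, assuming that a variational approximation is accurate.
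We know of no earlier proof of \eqref{eq:source} other than the one in \cite{ldm}.

\subsubsection{Locality and Langevin dynamics}

That a rapidly convergent local iteration forces spatial decay is a classical principle.
It underlies the decay of inverses of banded matrices \cite{demko}; see also \cite{rebeschini} for locality in convex optimization.
For convex Gibbs measures, correlation decay has been derived from the Helffer--Sj\"ostrand representation \cite{helffer} and from couplings of Langevin dynamics \cite{funaki,gubinelli}.
The propagation lemma of \cite{stein} bounds the linearized Langevin flow by a series whose $k$-th term reaches distance $k$, and our iteration can be seen as a nonlinear counterpart of that series.
Recursions over growing neighborhoods, like the one in Appendix~\ref{app:point}, are used in \cite{lacker}.
Picard iteration for Langevin dynamics on short time intervals is a known tool in parallel sampling \cite{shen,anari}.
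Our contribution is to apply it to the stationary posterior dynamics on the whole half-line, where it gives the localization error directly.

\subsection{Notation}

\begin{itemize}
\item Blocks. We write $[b]=\{1,\dots,b\}$ and $x=(x_j)_{j\in[b]}\in\R^D$, where $x_j\in\R^{d_j}$ and $D=\sum_jd_j$. For $A\subseteq[b]$, $x_A=(x_j)_{j\in A}$. As in \cite{ldm}, the block size $d_{\max}=\max_jd_j$ is regarded as a constant.
\item Norms. $\norm{\cdot}$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\norm{f}_\infty$ is the supremum of $\norm{f}$. The covering number $\msN(\eta,\msU)$ is the smallest number of $\norm{\cdot}_\infty$-balls of radius $\eta$, centered in $\msU$, that cover $\msU$. We write $\log_+=\max\{0,\log\}$.
\item Probability. A distribution and its density share one symbol. $\GN(\mu,\Sigma)$ is a Gaussian law, and $\KL$ is the Kullback--Leibler divergence.
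\end{itemize}

\section{Diffusion models and locality}
\label{sec:loc}

\subsection{Diffusion models}

The forward process is $\mathrm{d}X(t)=-X(t)\dd t+\sqrt2\dd W(t)$ with $X(0)\sim p_0$.
Let $p_t$ be its law at time $t$, and let $s(\cdot,t)=\nabla\log p_t$ be the score.
Put
\[
\alpha_t=\ee^{-t},\qquad \sigma_t^2=1-\ee^{-2t},\qquad \lambda_t=\alpha_t^2/\sigma_t^2 .
\]
For a given $t>0$ we realize $p_t$ as the law of
\[
Y=\alpha_tX+\sigma_tZ,\qquad X\sim p_0\ \text{ and }\ Z\sim\GN(0,I)\ \text{ independent}.
\]
Differentiating this Gaussian convolution under the integral sign gives Tweedie's formula
\begin{equation}
\label{eq:tweedie}
s(Y,t)=\E[-\sigma_t^{-1}Z\mid Y]=\sigma_t^{-2}\big(\alpha_t\E[X\mid Y]-Y\big).
\end{equation}
Given $0<\Tl<\Tu$ and an estimate $\widehat s$ of the score, the sampler is
\begin{equation}
\label{eq:sampler}
\mathrm{d}\widehat X(t)=\big(\widehat X(t)+2\widehat s(\widehat X(t),\Tu-t)\big)\dd t+\sqrt2\dd W(t),\qquad \widehat X(0)\sim\GN(0,I),
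\end{equation}
and $\widehat q$ denotes the law of $\widehat X(\Tu-\Tl)$.

The proof of the main theorem quotes only the following textbook facts.
\begin{itemize}
\item[(F1)] Invariance \cite{bgl}. If $q$ is a positive density and $\nabla\log q$ is Lipschitz, then $\mathrm{d}\xi=\nabla\log q(\xi)\dd v+\sqrt2\dd B$, with $B$ a Brownian motion, has a unique strong solution and leaves $q$ invariant.
\item[(F2)] Time reversal \cite{haussmann}. On $[0,\Tu-\Tl]$, the process $X(\Tu-t)$ is a weak solution of the equation in \eqref{eq:sampler} with $\widehat s=s$, started from $p_{\Tu}$.
\item[(F3)] Girsanov's theorem \cite[Sections 3.5 and 5.3]{ks}. Let $f,\widehat f$ be Borel drifts on $\R^D\times[0,T]$ with at most linear growth in space, uniformly in time. For initial laws with finite second moments, the equations with these drifts and noise $\sqrt2\dd W$ have unique path laws $\mathsf Q,\widehat{\mathsf Q}$, and
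$\KL(\mathsf Q\|\widehat{\mathsf Q})=\KL(\mathsf Q_0\|\widehat{\mathsf Q}_0)+\frac14\E_{\mathsf Q}\int_0^T\norm{f-\widehat f}^2\dd t$.
\item[(F4)] Convergence of the forward process \cite{bgl}. $\KL(p_t\|\GN(0,I))\le\ee^{-2t}\KL(p_0\|\GN(0,I))$.
\end{itemize}

\subsection{Localized distributions and localized scores}

Let $\sfG$ be any undirected graph on $[b]$, with path distance $\dG$.
For an integer $r\ge0$, define
\[
\mcN_j^r=\{i:\dG(i,j)\le r\},\qquad d_{j,r}=\sum_{i\in\mcN_j^r}d_i,\qquad \deff=\max_jd_{j,r}.
\]

\begin{asm}
\label{asm:p}
The density $p_0$ is positive and $C^2$, and for some $0<m\le M<\infty$,
\[
mI\preceq-\nabla^2\log p_0\preceq MI,\qquad \nabla^2_{ij}\log p_0=0\ \text{ whenever }\dG(i,j)>1 .
\]
\end{asm}

The second condition says that nonadjacent blocks are independent given all the others.
This is the hypothesis of \cite{ldm} without the growth condition on $\sfG$.
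We write
\[
\kappa=\frac Mm,\qquad \rho=\frac{\kappa-1}{\kappa+1},\qquad \rho_t=\frac{M-m}{M+m+2\lambda_t}\le\rho .
\]
If a density $q$ on $\R^D$ has mode $x^\star$, and $-\nabla^2\log q$ is bounded and $\succeq mI$, then $q$ has Gaussian tails, and integration by parts gives
\begin{equation}
\label{eq:moment}
m\,\E_q\norm{x-x^\star}^2\le-\E_q\langle x-x^\star,\nabla\log q(x)\rangle=D .
\end{equation}

Let $\pi_t^j$ be the law of $Y_{\mcN_j^r}$.
The \emph{localized score} $s^*$ has components $s_j^*(y,t)=\nabla_j\log\pi_t^j(y_{\mcN_j^r})$.
Formula \eqref{eq:tweedie} for the subvector $X_{\mcN_j^r}$, followed by the tower property, shows that
\begin{equation}
\label{eq:proj}
s_j^*(Y,t)=\E[-\sigma_t^{-1}Z_j\mid Y_{\mcN_j^r}]=\E[s_j(Y,t)\mid Y_{\mcN_j^r}].
\end{equation}
Conditional expectation is an orthogonal projection.
Hence every square-integrable function $U$ of $Y_{\mcN_j^r}$ with values in $\R^{d_j}$ satisfies
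\begin{equation}
\label{eq:pyth}
\E\norm{U-\zeta}^2=\E\norm{U-s_j^*(Y,t)}^2+\E\norm{s_j^*(Y,t)-\zeta}^2,\qquad \zeta\in\{s_j(Y,t),\,-\sigma_t^{-1}Z_j\}.
\end{equation}
These are the Pythagorean identity of \cite{ldm} and the denoising identity of \cite{vincent}.

\subsection{Localization error}
\label{sec:locerr}

\begin{thm}
\label{thm:loc}
Under Assumption~\ref{asm:p}, for every $r\ge0$ and $t>0$,
\begin{equation}
\label{eq:loc_t}
\norm{s^*(\cdot,t)-s(\cdot,t)}_{L^2(p_t)}^2\le\frac{\alpha_t^2}{\sigma_t^4}\,\frac Dm\,\rho_t^{2(r+1)} .
\end{equation}
Consequently,
\begin{equation}
\label{eq:loc}
\int_0^\infty\norm{s^*(\cdot,t)-s(\cdot,t)}_{L^2(p_t)}^2\dd t\le\frac{(\kappa+1)D}{4(2r+1)}\,\rho^{2(r+1)} .
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:loc}. It rests on the following splitting.
Fix $t$ and set
\[
F(x)=\nabla\log p_0(x)+\frac{M+m}2\,x,\qquad \delta=\frac{M-m}2,\qquad L=\frac{M+m}2+\lambda_t .
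\]
The Jacobian of $F$ is symmetric with spectrum in $[-\delta,\delta]$, and its $(i,j)$ block vanishes when $\dG(i,j)>1$.
Thus
\begin{equation}
\label{eq:F}
F\text{ is $\delta$-Lipschitz},\qquad F_j\text{ depends only on }x_{\mcN_j^1},\qquad \delta/L=\rho_t<1 .
\end{equation}
The posterior density of $X$ given $Y=y$ is proportional to $p_0(x)\exp(-\norm{y-\alpha_tx}^2/(2\sigma_t^2))$.
Its Langevin equation, in an auxiliary time $v\ge0$, is therefore
\begin{equation}
\label{eq:langevin}
\mathrm{d}\xi(v)=\big(\alpha_t\sigma_t^{-2}y+F(\xi(v))-L\xi(v)\big)\dd v+\sqrt2\dd B(v).
\end{equation}
By variation of constants, this is equivalent to $\xi(v)=\ee^{-Lv}\xi(0)+\Phi_y[\xi](v)$, where
\begin{equation}
\label{eq:Phi}
\Phi_y[\xi](v)=\int_0^v\ee^{-L(v-w)}\big(\alpha_t\sigma_t^{-2}y+F(\xi(w))\big)\dd w+\sqrt2\int_0^v\ee^{-L(v-w)}\dd B(w).
\end{equation}
By \eqref{eq:F}, the map $\Phi_y$ couples only neighboring blocks and contracts by the factor $\rho_t$.
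We apply it $r+1$ times to a constant path and average over $B$.

\begin{rem}
If $p_0=\GN(0,P^{-1})$, the posterior mean is $(P+\lambda_tI)^{-1}\alpha_t\sigma_t^{-2}y$, and the construction reduces to truncating a Neumann series for this inverse.
For a non-Gaussian target, the analogous iteration on vectors converges to the posterior mode.
Iterating on noisy paths gives the posterior mean instead, at the same rate.
\end{rem}

\section{Localized diffusion models}
\label{sec:ldm}

\subsection{Localized score matching}

For each $j$, let $\msU_j$ be a class of Borel functions $\R^{d_{j,r}}\times[\Tl,\Tu]\to\R^{d_j}$.
Given i.i.d.\ samples $X^{(1)},\dots,X^{(N)}$ from $p_0$, the denoising loss of $u\in\msU_j$ is
\[
\hL_j(u)=\frac1N\sum_{i=1}^N\ell_u(X^{(i)}),\qquad
\ell_u(x)=\int_{\Tl}^{\Tu}\E\,\norm{u(\alpha_tx_{\mcN_j^r}+\sigma_tZ_{\mcN_j^r},t)+\sigma_t^{-1}Z_j}^2\dd t .
\]
The estimator of \cite{ldm} is $\widehat s_j(y,t)=\widehat u_j(y_{\mcN_j^r},t)$, where $(\widehat u_j)_j$ minimizes $\sum_j\hL_j(u_j)$ over $\prod_j\msU_j$.
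Equivalently, each $\widehat u_j$ minimizes $\hL_j$ over $\msU_j$.
The error of $u\in\msU_j$ relative to the localized score is
\[
\mcE_j(u)=\int_{\Tl}^{\Tu}\norm{u(\cdot,t)-\nabla_j\log\pi_t^j}_{L^2(\pi_t^j)}^2\dd t .
\]

\subsection{Error analysis}

The first proposition separates the three sources of error, and the second controls the statistical one.

\begin{prop}
\label{prop:decomp}
If Assumption~\ref{asm:p} holds and every $\widehat u_j$ is bounded, then
\[
\KL(p_{\Tl}\|\widehat q)\le\ee^{-2\Tu}\KL(p_0\|\GN(0,I))+\int_{\Tl}^{\Tu}\norm{s^*(\cdot,t)-s(\cdot,t)}_{L^2(p_t)}^2\dd t+\sum_{j=1}^b\mcE_j(\widehat u_j).
\]
\end{prop}

The proof is in Appendix~\ref{app:decomp}.

\begin{prop}
\label{prop:oracle}
Suppose that, for every $j$, $\log\msN(1/N,\msU_j)\le H$ and $\sigma_t\norm{u(\cdot,t)}_\infty\le K$ for all $u\in\msU_j$ and $t\in[\Tl,\Tu]$.
Put $\Lambda=(K+\sqrt{d_{\max}})^2\int_{\Tl}^{\Tu}\sigma_t^{-2}\dd t$, and fix nonrandom $u_j^\circ\in\msU_j$.
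Then for every $\tau>0$, with probability at least $1-\ee^{-\tau}$,
\[
\sum_{j=1}^b\mcE_j(\widehat u_j)\le3\sum_{j=1}^b\mcE_j(u_j^\circ)+\frac{32\,b\Lambda(H+\tau+1)}N .
\]
\end{prop}

The proof is in Appendix~\ref{app:oracle}.

\subsection{Sample complexity}

We make the same assumption on the hypothesis classes as \cite{ldm}.

\begin{asm}
\label{asm:U}
There are $\beta,\gamma>0$ such that, for all small $\varepsilon>0$, there exist times $\Tl\asymp\varepsilon^\beta$ and $\Tu\asymp\log\varepsilon^{-1}$ and classes $\msU_j^\varepsilon$ with the following properties. The implied constants do not depend on $j$ or $D$.
\begin{itemize}
\item[(1)] Boundedness: $\sigma_t\norm{u(\cdot,t)}_\infty=\mcO(\log\varepsilon^{-1})$, uniformly in $u\in\msU_j^\varepsilon$ and $t\in[\Tl,\Tu]$.
\item[(2)] Approximation: $\inf_{u\in\msU_j^\varepsilon}\mcE_j(u)\le\varepsilon$.
\item[(3)] Entropy: $\log\msN(\eta,\msU_j^\varepsilon)\le A_j\log_+(\Gamma_j/\eta)$ for all $\eta>0$, where
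\[
A_j=\mcO\big(\varepsilon^{-d_{j,r}/(2\gamma)}\poly\log\varepsilon^{-1}\big),\qquad \Gamma_j=\exp\big(\mcO(\poly\log\varepsilon^{-1})\big).
\]
\end{itemize}
\end{asm}

\begin{thm}
\label{thm:main}
Let Assumptions~\ref{asm:p} and~\ref{asm:U} hold.
Let $N\ge3$ be large enough that Assumption~\ref{asm:U} applies to $\varepsilon=N^{-2\gamma/(\deff+2\gamma)}$, and use the corresponding $\Tl$, $\Tu$ and $\msU_j=\msU_j^\varepsilon$.
Then for every $\tau>0$, with probability at least $1-\ee^{-\tau}$,
\begin{equation}
\label{eq:main}
\begin{aligned}
\KL(p_{\Tl}\|\widehat q)\le{}& \ee^{-2\Tu}\KL(p_0\|\GN(0,I))+\frac{(\kappa+1)D}{4(2r+1)}\,\rho^{2(r+1)}\\
&+C_1bN^{-2\gamma/(\deff+2\gamma)}(\log N)^{C_2}+\tau\,bN^{-1}(\log N)^{C_2}.
\end{aligned}
\end{equation}
The constants $C_1,C_2$ depend only on $d_{\max}$ and the constants in Assumption~\ref{asm:U}.
\end{thm}

The proof is in Appendix~\ref{app:main}.

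\begin{rem}
\label{rem:compare}
Since $\rho=\frac\kappa{\kappa+1}(1-\kappa^{-1})$, the second term of \eqref{eq:main} is at most $\frac\kappa4D(1-\kappa^{-1})^{2(r+1)}$.
So \eqref{eq:main} implies \eqref{eq:source}, with $C=\kappa/4$ and with the exponent $c=-2\log(1-\kappa^{-1})$ of \cite{ldm}. If $\kappa=1$, the term vanishes.
All constants are uniform over any family of targets that satisfies the two assumptions uniformly.
\end{rem}

\section{Conclusions}

The error bound for localized diffusion models follows from a contraction estimate for the posterior Langevin equation, an exponential moment bound on a finite net, and Girsanov's theorem.
The localization error per coordinate is controlled by $r$ and the condition number alone.
The growth of the graph matters only through the effective dimension in the statistical error.

Strong log-concavity is what makes the iteration contract, and we have not addressed targets without it, such as the mixtures also considered in \cite{ldm}.
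For Gaussian targets, Chebyshev approximation \cite{demko} improves $\rho$ to $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and one may ask for an equally simple iteration with this rate in general.

\appendix

\section{Additional remarks}
\label{app:rem}

\subsection{Pointwise and componentwise bounds}
\label{app:point}

Our proof of Theorem~\ref{thm:main} bypasses the intermediate estimates \cite[Theorems 2.1 and 3.2]{ldm}.
They are of independent interest, and they also follow from \eqref{eq:Phi}.

\begin{prop}
\label{prop:point}
Let Assumption~\ref{asm:p} hold, and let $t>0$.
\begin{itemize}
\item[(1)] For $i\ne j$, $\displaystyle\norm{\nabla^2_{ij}\log p_t}_\infty\le\frac{\alpha_t^2}{\sigma_t^2(m\sigma_t^2+\alpha_t^2)}\,\rho_t^{\dG(i,j)}$.
\item[(2)] For each $j$, the bounds \eqref{eq:loc_t} and \eqref{eq:loc} hold for $s_j^*-s_j$, with $d_j$ in place of $D$.
\end{itemize}
\end{prop}

\begin{proof}
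(1) Let $y$ and $y'$ agree on $\mcN_j^r$.
Let $\xi=\Phi_y[\xi]$ and $\xi'=\Phi_{y'}[\xi']$ be the solutions of \eqref{eq:langevin} started at $0$ and driven by the same $B$.
Fix $v$, let $a=\max_{w\le v}\norm{\xi(w)-\xi'(w)}$, and let $a_k$ be the same maximum for the blocks in $\mcN_j^k$.
The noise cancels in the difference, and $F_{\mcN_j^k}$ is a $\delta$-Lipschitz function of $x_{\mcN_j^{k+1}}$. Hence
\[
a\le L^{-1}\alpha_t\sigma_t^{-2}\norm{y-y'}+\rho_ta,\qquad a_k\le\rho_ta_{k+1}\quad(0\le k\le r).
\]
As $L-\delta=m+\lambda_t$, we get $a_0\le\rho_t^{r+1}a\le\rho_t^{r+1}\alpha_t\sigma_t^{-2}\norm{y-y'}/(m+\lambda_t)$.
By strong log-concavity, $\xi$ approaches a stationary solution with the same noise at the rate $\ee^{-mv}$.
So $\E\xi(v)\to\E[X\mid Y=y]$ as $v\to\infty$, and likewise for $\xi'$.
Since $y_j=y_j'$, \eqref{eq:tweedie} gives
\begin{equation}
\label{eq:lip}
\norm{s_j(y,t)-s_j(y',t)}\le\frac{\alpha_t^2\rho_t^{r+1}}{\sigma_t^4(m+\lambda_t)}\norm{y-y'} .
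\end{equation}
For any $r<\dG(i,j)$ we may let $y$ and $y'$ differ only in block $i$, which proves (1).

(2) Write $A=\mcN_j^r$ and condition on $Y_A$.
Then $X$ is still $m$-strongly log-concave and $Z_{A^c}$ is an independent standard Gaussian, so $(\sqrt m\,X,Z_{A^c})$ is $1$-strongly log-concave.
Under such a law, the variance of a scalar function is at most its squared Lipschitz constant, by the Poincar\'e inequality \cite{bgl}.
The vector $Y_{A^c}$ is a linear function of this pair, with squared Lipschitz constant at most $\alpha_t^2/m+\sigma_t^2=\sigma_t^2(m+\lambda_t)/m$.
Using \eqref{eq:proj}, and \eqref{eq:lip} for each of the $d_j$ entries of $s_j$, we obtain
\[
\norm{s_j^*(\cdot,t)-s_j(\cdot,t)}^2_{L^2(p_t)}\le d_j\,\frac{\sigma_t^2(m+\lambda_t)}m\,\frac{\alpha_t^4\rho_t^{2(r+1)}}{\sigma_t^8(m+\lambda_t)^2}\le\frac{\alpha_t^2}{\sigma_t^4}\,\frac{d_j}m\,\rho_t^{2(r+1)} .
\]
The time integral is computed in \eqref{eq:integral} below.
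\end{proof}

\subsection{Comparison of constants}

The bound in \cite[Theorem 2.1]{ldm} is that of Proposition~\ref{prop:point}(1), with $\rho_t$ replaced by the larger number $(M-m)/(M+\lambda_t)$.

The componentwise bound in \cite[Theorem 3.2]{ldm} is $Cd_j(r+1)^\nu(1-\kappa^{-1})^{2(r+1)}$, with the explicit value $C=2S\max\{1,m^{-1}\}\nu!\,\kappa^{2\nu+1}\log\kappa$, where $S\ge1$ unless the graph has no edges.
Our value $\kappa/4$ from Remark~\ref{rem:compare} is no larger whenever $\log\kappa\ge1/8$.
The derivation in \cite{ldm} uses $1+\log\kappa\le2\log\kappa$, which requires $\kappa\ge\ee$.
With $1+\log\kappa$ restored in place of $2\log\kappa$, our value is smaller for every $\kappa$.

Some such correction is needed near $\kappa=1$.
Let $J$ be the adjacency matrix of a path with $r+2$ scalar vertices, and take $p_0=\GN(0,(I-hJ)^{-1})$, $m=1-2h$ and $M=1+2h$ for small $h>0$.
Then $\E[X\mid Y]=\alpha_t\sum_{k\ge0}(h\sigma_t^2J)^kY$, so the coefficient of $Y_{r+2}$ in $s_1$ is at least $\alpha_t^2\sigma_t^{2r}h^{r+1}$.
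Given the other coordinates, $Y_{r+2}$ has variance at least $\sigma_t^2$.
Hence $\norm{s_1^*-s_1}^2_{L^2(p_t)}\ge\alpha_t^4\sigma_t^{4r+2}h^{2r+2}$.
This matches the order of our bound as $h\to0$, whereas a factor $\log\kappa$ would give $\mcO(h^{2r+3})$.

\section{Proofs in Section~\ref{sec:loc}}
\label{app:loc}

\begin{proof}[Proof of Theorem~\ref{thm:loc}]
Fix $t>0$, and let $B$ be a Brownian motion independent of $(X,Z)$.
Let $\xi$ solve \eqref{eq:langevin} with $y=Y$ and $\xi(0)=X$.
Given $Y$, the starting point is distributed according to the posterior.
So by (F1),
\begin{equation}
\label{eq:stat}
(\xi(v),Y)\ \text{has the same law as}\ (X,Y)\quad\text{for every }v\ge0 .
\end{equation}
Let $x^\star$ be the mode of $p_0$, and define the Picard iterates
\[
\xi^0\equiv x^\star,\qquad \xi^{k+1}=\Phi_Y[\xi^k].
\]

\emph{The iterates are local.}
By \eqref{eq:F} and \eqref{eq:Phi}, the path $\xi_j^{k+1}$ is determined by $Y_j$, $B$ and the paths $\xi_i^k$ with $i\in\mcN_j^1$.
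Since $\xi^0$ is nonrandom, induction shows that $\xi_j^{k+1}$ is a function of $Y_{\mcN_j^k}$ and $B$.

\emph{The iterates are close to $\xi$.}
Put $e_k(v)=(\E\norm{\xi(v)-\xi^k(v)}^2)^{1/2}$ and $R=(\E\norm X^2)^{1/2}$.
By \eqref{eq:stat} and \eqref{eq:moment}, $e_0(v)\le\sqrt{D/m}$.
Next,
\[
\xi(v)-\xi^{k+1}(v)=\ee^{-Lv}X+\int_0^v\ee^{-L(v-w)}\big(F(\xi(w))-F(\xi^k(w))\big)\dd w ,
\]
so Minkowski's inequality gives $e_{k+1}(v)\le R\ee^{-Lv}+\delta\int_0^v\ee^{-L(v-w)}e_k(w)\dd w$.
It follows that
\begin{equation}
\label{eq:ek}
e_k(v)\le\rho_t^k\sqrt{D/m}+R\,\ee^{-(L-\delta)v}.
\end{equation}
Indeed, this holds for $k=0$, and the induction step uses
\[
\delta\int_0^v\ee^{-L(v-w)}\dd w\le\rho_t,\qquad
\ee^{-Lv}+\delta\int_0^v\ee^{-L(v-w)}\ee^{-(L-\delta)w}\dd w=\ee^{-(L-\delta)v}.
\]

\emph{Averaging.}
Define $U=\sigma_t^{-2}(\alpha_t\E[\xi^{r+1}(v)\mid Y]-Y)$.
Since $B$ is independent of $Y$, each $U_j$ is a function of $Y_{\mcN_j^r}$.
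By \eqref{eq:tweedie} and \eqref{eq:stat},
\[
U-s(Y,t)=\alpha_t\sigma_t^{-2}\,\E[\xi^{r+1}(v)-\xi(v)\mid Y].
\]
Summing \eqref{eq:pyth} with $\zeta=s_j(Y,t)$ over $j$, and then using Jensen's inequality, we find
\[
\norm{s^*(\cdot,t)-s(\cdot,t)}^2_{L^2(p_t)}\le\E\norm{U-s(Y,t)}^2\le\alpha_t^2\sigma_t^{-4}\,e_{r+1}(v)^2 .
\]
Insert \eqref{eq:ek} and let $v\to\infty$. Since $L>\delta$, this proves \eqref{eq:loc_t}.

Finally, $\lambda_t$ decreases from $\infty$ to $0$, with $\mathrm{d}\lambda_t/\mathrm{d}t=-2\alpha_t^2\sigma_t^{-4}$. Therefore
\begin{equation}
\label{eq:integral}
\int_0^\infty\frac{\alpha_t^2}{\sigma_t^4}\,\rho_t^{2(r+1)}\dd t=\frac12\int_0^\infty\Big(\frac{M-m}{M+m+2\lambda}\Big)^{2(r+1)}\dd\lambda=\frac{M+m}{4(2r+1)}\,\rho^{2(r+1)},
\end{equation}
and multiplying by $D/m$ gives \eqref{eq:loc}.
\end{proof}

\section{Proofs in Section~\ref{sec:ldm}}
\label{app:ldm}

\subsection{Proof of Proposition~\ref{prop:decomp}}
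\label{app:decomp}

\begin{proof}
The posterior given $Y=y$ is $m$-strongly log-concave.
Its mode therefore has norm at most $m^{-1}\norm{\nabla\log p_0(0)+\alpha_t\sigma_t^{-2}y}$, and by \eqref{eq:moment} its mean is within $\sqrt{D/m}$ of the mode.
By \eqref{eq:tweedie}, $s$ has at most linear growth, uniformly on $[\Tl,\Tu]$.
Since $\widehat s$ is bounded, (F3) applies to the reverse process in (F2) and the sampler \eqref{eq:sampler}.
Their drifts differ by $2(\widehat s-s)$, and their final laws are $p_{\Tl}$ and $\widehat q$.
Passing from paths to endpoints cannot increase the divergence, so
\[
\KL(p_{\Tl}\|\widehat q)\le\KL(p_{\Tu}\|\GN(0,I))+\int_{\Tl}^{\Tu}\norm{\widehat s(\cdot,t)-s(\cdot,t)}^2_{L^2(p_t)}\dd t .
\]
Apply (F4) to the first term, and \eqref{eq:pyth} with $\zeta=s_j(Y,t)$ to each component of the second.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:oracle}}
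\label{app:oracle}

\begin{proof}
Fix $j$ and $u,u'\in\msU_j$.
The quantity $\ell_u(x)^{1/2}$ is an $L^2$ norm in the variables $(t,Z)$.
The triangle inequality gives $0\le\ell_u\le\Lambda$ and, after factoring the difference of squares,
\begin{equation}
\label{eq:diff}
(\ell_u(x)-\ell_{u'}(x))^2\le4\Lambda\int_{\Tl}^{\Tu}\E\,\norm{(u-u')(\alpha_tx_{\mcN_j^r}+\sigma_tZ_{\mcN_j^r},t)}^2\dd t .
\end{equation}

\emph{One function.}
Let $g=\ell_u(X)-\ell_{u_j^\circ}(X)$.
By \eqref{eq:pyth} with $\zeta=-\sigma_t^{-1}Z_j$, and by \eqref{eq:diff},
\begin{equation}
\label{eq:bern}
|g|\le\Lambda,\qquad \E g=\mcE_j(u)-\mcE_j(u_j^\circ),\qquad \E g^2\le8\Lambda\big(\mcE_j(u)+\mcE_j(u_j^\circ)\big).
\end{equation}
Since $\ee^{-z}\le1-z+z^2$ for $|z|\le1$,
\[
\E\,\ee^{-g/(16\Lambda)}\le1-\frac{\E g}{16\Lambda}+\frac{\E g^2}{256\Lambda^2}\le\exp\Big(-\frac{\mcE_j(u)-3\mcE_j(u_j^\circ)}{32\Lambda}\Big).
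\]
Multiplying over the $N$ independent samples, we obtain $\E\,\ee^{NG_j(u)/(32\Lambda)}\le1$, where
\[
G_j(u)=\mcE_j(u)-3\mcE_j(u_j^\circ)-2\big(\hL_j(u)-\hL_j(u_j^\circ)\big).
\]

\emph{A finite net.}
Let $G_j^*$ be the maximum of $G_j$ over a fixed $1/N$-net of $\msU_j$ with at most $\ee^H$ elements.
Then $\E\,\ee^{NG_j^*/(32\Lambda)}\le\ee^H$.
By convexity of the exponential, the same bound holds with $G_j^*$ replaced by the average $b^{-1}\sum_jG_j^*$.
Markov's inequality shows that, with probability at least $1-\ee^{-\tau}$,
\begin{equation}
\label{eq:net}
\sum_{j=1}^bG_j^*\le\frac{32\,b\Lambda(H+\tau)}N .
\end{equation}

\emph{The minimizer.}
Since $\Tu-\Tl\le\Lambda$, \eqref{eq:diff} gives $|\ell_u-\ell_{u'}|\le2\Lambda\norm{u-u'}_\infty$.
Thus $\hL_j$ is $2\Lambda$-Lipschitz, and so is $\mcE_j$, by the identity in \eqref{eq:bern}.
Hence $G_j$ is $6\Lambda$-Lipschitz.
As $\hL_j(\widehat u_j)\le\hL_j(u_j^\circ)$,
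\[
\mcE_j(\widehat u_j)-3\mcE_j(u_j^\circ)\le G_j(\widehat u_j)\le G_j^*+6\Lambda/N .
\]
Sum over $j$ and use \eqref{eq:net}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
The choice of $\varepsilon$ gives $\log\varepsilon^{-1}\le\log N$ and $\varepsilon^{-\deff/(2\gamma)}=N\varepsilon\ge1$.
Since $\sigma_t^{-2}\le1+1/(2t)$, we have $\int_{\Tl}^{\Tu}\sigma_t^{-2}\dd t=\mcO(\log N)$.
By Assumption~\ref{asm:U}, we can apply Proposition~\ref{prop:oracle} with
\[
\Lambda=\mcO((\log N)^3),\qquad \mcE_j(u_j^\circ)\le2\varepsilon,\qquad H=\max_jA_j\log_+(N\Gamma_j)=\mcO(N\varepsilon\poly\log N).
\]
So, with probability at least $1-\ee^{-\tau}$,
\[
\sum_{j=1}^b\mcE_j(\widehat u_j)\le6b\varepsilon+\frac{32\,b\Lambda(H+1)}N+\frac{32\,b\Lambda\tau}N\le C_1b\varepsilon(\log N)^{C_2}+\tau\,bN^{-1}(\log N)^{C_2}.
\]
The constant in the last term has been absorbed into $C_2$, which is possible because $\log N\ge\log3>1$.
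Inserting this bound and \eqref{eq:loc} into Proposition~\ref{prop:decomp} gives \eqref{eq:main}.
\end{proof}

\end{document}
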